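\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Generic Identifiability of Variable-Order Mat\'ern SPDEs\\
from the Law on an Open Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity of a variable-order Mat\'ern field near a point depends only on
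the order near that point. We show that the law near that point can nevertheless
determine the whole model. Consider a well-posed equation
$(\kappa^2-\Delta_g)^{m(x)/2}u=\theta W$ on a closed connected manifold, where
$W$ is white noise and $\kappa,m,\theta$ are smooth and positive. In dimension at
least two, and for a residual set of order functions $m$, the law of $u$ on any
nonempty open set where the metric is known determines the manifold, the metric,
$\kappa$, $m$ and $\theta$ everywhere, up to isometry. The competing model need
not be generic. Some restriction on $m$ is necessary, as the massive free field
on a surface shows. When the manifold, the metric and $\kappa$ are known, we also
recover an arbitrary $m$, provided that $\theta$ is generic or that $m$ and
$\theta$ are constant on a ball in the observed set. For the associated process
convolution neither proviso is needed. One realisation does not suffice: two
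equations that agree near the closure of the observed set induce equivalent laws
on it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The SPDE approach describes a Mat\'ern field as the solution of an elliptic
equation driven by white noise \cite{lindgren}. Nonstationary models arise by
letting the coefficients vary: a metric $g$ encodes anisotropy, a function
$\kappa$ the inverse range, and a function $\theta$ the noise amplitude. The
smoothness may vary as well \cite{escobar,ruzayqat}. On the torus, Escobar
\cite{escobar} constructed a field with order function $m$ and H\"older exponent
$m(x)-d/2$. He also proved a locality theorem: if two elliptic equations of
variable order agree on an open set and are driven by the same noise, their
solutions differ there by a smooth field. He proposed closed manifolds and
inference for $m$ as the next problems.

Inference begins with identifiability. A field is usually observed on only a part
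$V$ of its domain, which we call the window. Known estimators of a varying
smoothness, such as those of \cite{bardet,shen}, use small increments and
recover it where the field is observed. By locality, the order outside $V$
changes the covariance on $V$ only by a smooth kernel. We ask how much of the
model this kernel remembers.

We work on closed connected manifolds with smooth positive coefficients. We study
the solution of $(\kappa^2-\Delta_g)^{m(x)/2}u=\theta W$, always assuming that
this equation is well posed, and also the process convolution in which the noise
at $y$ is spread by a Mat\'ern kernel of order $m(y)$.

Our first result, Theorem~\ref{thm:order}, supposes that $(M,g,\kappa)$ is known,
as on the torus of \cite{escobar}. The law of the process convolution on any
window then determines $m$ on all of $M$. The same holds for the SPDE in three
situations: for any $\theta$ and a residual set of $m$; for any $m$ and a
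residual set of $\theta$; and whenever $m$ and $\theta$ are constant on a ball in
the window. The last case includes models that reduce on the window to the
differential equation $(\kappa^2-\Delta)u=W$.

Our main result, Theorem~\ref{thm:main}, supposes only that $d\ge2$ and that the
metric is known on the window. For a residual set of order functions, the law of
either field on the window determines $(M,g,\kappa,m,\theta)$ up to isometry,
among all models, generic or not. For the SPDE, genericity can be replaced by an
explicit condition: $m$ and $\theta$ are constant on a ball in the window, the
value of $m$ there is not an integer, and $\{m\in2\ZZ\}$ has measure zero.

The closest earlier work concerns the fractional Calder\'on problem \cite{gsu}.
For constant $m$ and $\theta\equiv1$ the covariance is a power of
$\kappa^2-\Delta_g$. Our question is then of the kind settled by Feizmohammadi,
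Ghosh, Krupchyk and Uhlmann \cite{fgku}, who recover a closed manifold from the
local source-to-solution map of $(-\Delta_g)^\alpha$, $0<\alpha<1$. An additive
potential is recovered in \cite{fku,fku2}. The entanglement principle of
\cite{fku}, developed in \cite{felin,linliu}, separates finitely many constant
powers, and \cite{linliu} recovers finitely many unknown constant orders. A
space-dependent order of a time derivative is recovered in \cite{ksy}. For the
wave equation, a manifold is recovered from white-noise correlations in
\cite{hlos}.

Two difficulties separate our problem from these. A continuum of powers is
present, so we need an entanglement principle for a continuum. More seriously,
the source is not observed, and the covariance is quadratic in the unknown
operator. The order function then sits between two nonlocal factors, and the
entanglement principle does not apply to such a product. The key step,
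Theorem~\ref{thm:factor}, shows that generically the two factors can be compared
one at a time. A discrepancy between them would force a relation between $m$ and
functions with analytic-type bounds, and a small rapid oscillation of $m$
destroys every such relation.

Section~\ref{sec:prelim} defines the models. Section~\ref{sec:separation} proves
the entanglement principle, and Section~\ref{sec:generic} the generic
factorisation. Section~\ref{sec:main} contains the identifiability theorems.
Section~\ref{sec:limits} marks their limits, using the explicit field of
\cite{escobar}, the free field, and the case of one realisation. The symbol
calculations are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and operators of variable order}

A \emph{medium} $(M,g,\kappa)$ is a smooth closed connected Riemannian manifold
of dimension $d\ge1$ with a smooth function $\kappa>0$. Put
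\[
  \calL=\kappa^2-\Delta_g,\qquad \Lambda=\calL^{1/2},
\]
and let $\Pi_\lambda$ be the orthogonal projection onto $\ker(\Lambda-\lambda)$.
The bracket $\langle\cdot,\cdot\rangle$ is the bilinear pairing given by the
volume measure, and a star denotes the transpose. Functions and distributions are
real unless a complex parameter or exponential appears. We use two classical
facts. A nonzero eigenfunction cannot vanish on a nonempty open set
\cite{aronszajn}. Also, by positivity of the heat kernel,
\begin{equation}\label{eq:positive}
  \Lambda^{-a}f>0\ \text{ on } M
  \qquad\text{if } a>0,\ f\in C^\infty(M),\ 0\le f\not\equiv0 .
\end{equation}

For $n\in C^\infty(M;\RR)$ and $v\in C^\infty(M)$ define
\[
  A_nv(x):=(\Lambda^av)(x)\big|_{a=n(x)}
  =\sum_\lambda\lambda^{n(x)}\,\Pi_\lambda v(x).
\]
On a flat torus with constant $\kappa$, $A_{-m}$ is the operator
$\mathrm{Op}(q_m)$ of \cite{escobar}. Cauchy's formula, on a contour around the
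range of $n$, gives
\begin{equation}\label{eq:cauchy}
  A_n=\frac1{2\pi i}\oint(\zeta-n)^{-1}\Lambda^\zeta\,d\zeta,\qquad
  A_n^*=\frac1{2\pi i}\oint\Lambda^\zeta(\zeta-n)^{-1}\,d\zeta .
\end{equation}
Hence both operators act continuously on $C^\infty(M)$ and $\calD'(M)$, and map
$L^2$ into some $H^{-r}$. The map $(n,w)\mapsto A_n^*w$ is continuous in the
$C^\infty$ topologies. For $w\in L^2$ we have
\begin{equation}\label{eq:proj}
  \Pi_\lambda A_n^*w=\Pi_\lambda(\lambda^nw).
\end{equation}

\subsection{Three variable-order Mat\'ern fields}

A \emph{model} $(M,g,\kappa,m,\theta)$ is a medium with two smooth positive
functions $m$ and $\theta$. It is \emph{admissible} if $A_m$ is a bijection of
$C^\infty(M)$, and we then write $G=A_m^{-1}$. By Lemma~\ref{lem:parametrix},
$G$ is pseudo-differential, and every model with $\max m-\min m<2$ is admissible.

\begin{definition}[The fields]\label{def:fields}
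Let $W$ be Gaussian white noise on $M$. We consider the following centred
generalized random fields, with covariance operators $C$.
\begin{enumerate}
\item[(i)] The \emph{SPDE field} of an admissible model solves $A_mu=\theta W$.
Here $C=G\theta^2G^*=(A_m^*\theta^{-2}A_m)^{-1}$.
\item[(ii)] The \emph{convolution field} of any model is $u=A_{-m}^*(\theta W)$.
Here $C=A_{-m}^*\theta^2A_{-m}$.
\item[(iii)] The \emph{explicit field} of a model with $\theta\equiv1$ is
$u=A_{-m}W$. Here $C=A_{-m}A_{-m}^*$.
\end{enumerate}
\end{definition}

For constant $m$ and $\theta\equiv1$, all three are the Whittle--Mat\'ern field.
The first is of the kind covered by the locality theorem
\cite[Theorem~4.6]{escobar}, and the third is \cite[Definition~4.3]{escobar}. The
second is a process convolution in the spirit of \cite{higdon}. Related
constructions on the line appear in \cite{surgailis}.

\subsection{Windows}

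Two media \emph{share the window} $V$ if $V$ is identified with a nonempty
connected open subset of both $M_1$ and $M_2$, and $g_1=g_2$ on $V$. The media
may coincide. An index $j=1,2$ marks the objects attached to each; in particular
$A_{n_j}$ acts on $M_j$. The \emph{law on $V$} of a field $u$ is the law of
$(\langle u,f\rangle)_{f\in C_c^\infty(V)}$. Two of the fields above have the same
law on $V$ exactly when
\begin{equation}\label{eq:data}
  C_1f=C_2f\ \text{ on }V\qquad\text{for all } f\in C_c^\infty(V).
\end{equation}

\begin{proposition}[Determination inside the window]\label{prop:local}
If two fields of the same type in Definition~\ref{def:fields} have the same law
on a shared window $V$, then $m_1=m_2$, $\theta_1=\theta_2$ and
$\kappa_1=\kappa_2$ on $V$.
\end{proposition}

This is a symbol computation, given in Appendix~\ref{app:local}. To go beyond
the window we compare spectral components. For $z_j\in\calD'(M_j)$ write
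\[
  z_1\sim z_2\quad\text{if}\quad
  \Pi^1_\lambda z_1=\Pi^2_\lambda z_2\ \text{ on }V\ \text{ for every }\lambda>0 .
\]
This relation is linear and is preserved by $\calL$. By unique continuation of
eigenfunctions, $0\sim z_2$ implies $z_2=0$, and $\sim$ is equality when the media
coincide. For smooth $v_j$, uniqueness of the coefficients of an absolutely
convergent Dirichlet series gives
\begin{equation}\label{eq:dirichlet}
  \Lambda_1^av_1=\Lambda_2^av_2\ \text{ on }V\text{ for all }a\in\CC
  \quad\Longrightarrow\quad v_1\sim v_2 .
\end{equation}

\begin{theorem}[{From \cite[Theorem~1.1]{saksala}}]\label{thm:bc}
Let two media of dimension $d\ge2$ share the window $V$, and suppose that
$f\sim f$ for all $f\in C_c^\infty(V)$. Then there is an isometry
$\Phi:M_1\to M_2$, equal to the identity on $V$, with $\kappa_1=\kappa_2\circ\Phi$.
\end{theorem}

The cited theorem rests on the boundary control method. Its hypothesis is that,
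for every source in $C_c^\infty((0,\infty)\times V)$, the solutions for the
operators $\partial_t^2+\calL_j$ with zero initial data agree on
$(0,\infty)\times V$. This follows from our hypothesis by Duhamel's formula and
expansion in eigenfunctions.

\section{Separation of Orders}
\label{sec:separation}

In this section two media share a window $V$ on which $\kappa_1=\kappa_2$. Thus
$\calL_1=\calL_2$ on $V$.

\subsection{Tame functions and packets}

\begin{definition}[Tame functions]\label{def:tame}
A smooth function $E$ is \emph{$N$-tame} on an open set $B$ if
\[
  \|\calL^kE\|_{L^2(B)}\le N^{k+1}(2k)!\qquad\text{for all }k\ge0 .
\]
It is \emph{tame} on an open set $O$ if, for each open $B\Subset O$, it is $N$-tame
on $B$ for some $N$. A \emph{tame family} on $O$ is an entire map
$a\mapsto F(\cdot,a)\in C^\infty(O)$, real for real $a$, whose values are tame
with $N$ depending only on $B$ and on a bound for $|a|$. We write $F(\cdot,n)$ for
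the function $x\mapsto F(x,n(x))$.
\end{definition}

By interior elliptic estimates, the $N$-tame functions on $B$ form a bounded
subset of $C^\infty(B)$. By Cauchy's estimates, $\partial_aF$ is a tame family
whenever $F$ is. Tameness on $V$ means the same thing in both media.

\begin{definition}[Packets]\label{def:packet}
A \emph{packet} on $M$ is a finite, possibly empty, list of pairs $(n_i,w_i)$
with $n_i\in C^\infty(M;\RR)$ and $w_i\in L^2(M)$. For a bounded Borel function
$h$ on $\RR$ put
\[
  Y[h]=\sum_ih(n_i)w_i,\qquad X[h]=\sum_iA_{n_i}^*\bigl(h(n_i)w_i\bigr).
\]
A packet on $M_1$ and a packet on $M_2$ \emph{match on $V$} if $Y_1[h]=Y_2[h]$ on
$V$ for every such $h$.
\end{definition}

\begin{proposition}[The exterior contribution is tame]\label{prop:tame}
If two packets match on $V$, then
$F(\cdot,a)=\Lambda_1^aX_1[1]-\Lambda_2^aX_2[1]$ is a tame family on $V$.
\end{proposition}

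\begin{proof}
Let $I$ be a compact interval containing the ranges of all the orders in both
packets. Fix an open $B\Subset V$ and $\varphi\in C_c^\infty(B)$. For $\lambda$ in
the union of the two spectra, define a signed measure $\nu_\lambda$ on $I$ by
\[
  \nu_\lambda(h)=\langle Y_1[h],\Pi^1_\lambda\varphi\rangle
               -\langle Y_2[h],\Pi^2_\lambda\varphi\rangle .
\]
Since $\varphi$ is smooth, Weyl's law gives
$\sum_\lambda\lambda^r\|\nu_\lambda\|<\infty$ for every $r$. By \eqref{eq:proj},
\begin{equation}\label{eq:Fnu}
  \langle F(\cdot,a),\varphi\rangle
  =\sum_\lambda\int_I\lambda^{a+\sigma}\,d\nu_\lambda(\sigma).
\end{equation}

By finite propagation speed there is $\varepsilon>0$, independent of $\varphi$,
such that for $0\le t\le\varepsilon$ the waves $\cos(t\Lambda_j)\varphi$ are
compactly supported in $V$ and coincide. As the packets match,
$\sum_\lambda\cos(t\lambda)\nu_\lambda(h)$ vanishes for these $t$. For all $t$ it
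is bounded by $c\|h\|_\infty\|\varphi\|_{L^2}$, where the supremum is over $I$.
Its Laplace transform
\[
  S_h(p)=\sum_\lambda\frac p{p^2+\lambda^2}\,\nu_\lambda(h),\qquad p>0,
\]
therefore satisfies
\begin{equation}\label{eq:decay}
  |S_h(p)|\le c\,\|h\|_\infty\|\varphi\|_{L^2}\;p\,e^{-\varepsilon p}.
\end{equation}
For $p\le1$ this bound follows instead from
$\|p(p^2+\calL_j)^{-1}\|_{L^2\to L^2}\le cp$.

For $-2<\Re a<0$, termwise integration gives
\begin{equation}\label{eq:mellin}
  \sum_\lambda\lambda^a\nu_\lambda(h)
  =-\frac2\pi\sin\frac{\pi a}2\int_0^\infty p^aS_h(p)\,dp .
\end{equation}
By \eqref{eq:decay} both sides are holomorphic on $\Re a>-2$, so the identity
holds there. Now let $\Re a+\min I\ge0$. Apply \eqref{eq:mellin} with $a+\zeta$ in
place of $a$ and with $h(\sigma)=(\zeta-\sigma)^{-1}$. Integrate in $\zeta$ over a
contour that surrounds $I$ within distance $1$. With \eqref{eq:Fnu} this gives
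\begin{equation}\label{eq:key}
  \langle F(\cdot,a),\varphi\rangle
  =-\frac2\pi\int_0^\infty S_{h_{a,p}}(p)\,dp,\qquad
  h_{a,p}(\sigma)=p^{a+\sigma}\sin\frac{\pi(a+\sigma)}2 .
\end{equation}

On $V$ we have $\calL^kF(\cdot,a)=F(\cdot,a+2k)$. Let $|a|\le R$. By
\eqref{eq:decay} and \eqref{eq:key}, for all $k$ at least some $k_0=k_0(R,I)$,
\[
  \|\calL^kF(\cdot,a)\|_{L^2(B)}
  \le c\int_0^\infty(1+p)^{2k+c}e^{-\varepsilon p}\,dp\le N^{k+1}(2k)!,
\]
with $c$ and $N$ independent of $a$ and $k$. This holds for every $B\Subset V$,
and the distributions $F(\cdot,a)$, $|a|\le R$, are bounded in some
$H^{-r}_{loc}(V)$. Elliptic regularity now shows that they are bounded in
$C^\infty(V)$, which also gives the estimate for $k<k_0$. Finally, $F$ is weakly
entire by \eqref{eq:Fnu} and locally bounded, hence entire.
\end{proof}

\subsection{Entanglement for a continuum of orders}

Let $\calH$ be the set of bounded $2$-periodic Borel functions on $\RR$ that
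vanish on $2\ZZ$, and let $h_0=\one_{\RR\setminus2\ZZ}\in\calH$.

\begin{theorem}[Separation of orders]\label{thm:separation}
If two packets match on $V$ and $X_1[1]=X_2[1]$ on $V$, then $X_1[h]\sim X_2[h]$
for every $h\in\calH$.
\end{theorem}

For one medium and constant orders this is the entanglement principle of
\cite[Theorem~1.8]{fku}, stated there for $-\Delta_g$. Applying powers of the
local operator to produce vanishing moments is the idea of \cite{fgku,fku}. The
use of finite propagation speed to prove antilocality goes back to
\cite{segal,masuda}, and the moment step below is Hardy's criterion \cite{hardy}.

\begin{proof}
Keep the notation of the previous proof and put $\Psi(p)=S_{h_{0,p}}(p)$. Since
$F(\cdot,0)=0$ on $V$, also $F(\cdot,2k)=0$ on $V$ for all $k\ge0$. Thus
\eqref{eq:key} gives $\int_0^\infty p^{2k}\Psi(p)\,dp=0$ for all $k$ at least some
$k_0$ with $2k_0+\min I\ge0$. By \eqref{eq:decay}, the cosine transform of
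$p^{2k_0}\Psi(p)$ is holomorphic in the strip $|\Im t|<\varepsilon$. Its Taylor
coefficients at $0$ vanish, so $\Psi\equiv0$.

Substitute $p=e^\zeta$. The series
\[
  \sum_\lambda\frac{e^\zeta}{e^{2\zeta}+\lambda^2}
  \int_Ie^{\zeta\sigma}\sin\frac{\pi\sigma}2\,d\nu_\lambda(\sigma)
\]
defines a meromorphic function on $\CC$. It vanishes on $\RR$, hence identically.
At $\zeta=\log\lambda+i\pi(l+\frac12)$, $l\in\ZZ$, only the term indexed by
$\lambda$ can have a pole. Its residue must be zero, which says that
\[
  \int_I\bigl(e^{i\pi(l+1)\sigma}-e^{i\pi l\sigma}\bigr)\,
  \lambda^\sigma\,d\nu_\lambda(\sigma)=0\qquad\text{for all }l\in\ZZ .
\]
So all Fourier coefficients of the image of $\lambda^\sigma\nu_\lambda$ on
$\RR/2\ZZ$ are equal, and this image is a multiple of the point mass at $0$. For
$h\in\calH$ we conclude, using \eqref{eq:proj}, that
\[
  0=\int_Ih(\sigma)\lambda^\sigma\,d\nu_\lambda(\sigma)
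   =\langle\Pi^1_\lambda X_1[h],\varphi\rangle
    -\langle\Pi^2_\lambda X_2[h],\varphi\rangle .
\]
The test function $\varphi\in C_c^\infty(V)$ was arbitrary.
\end{proof}

\begin{lemma}[Comparison of two orders]\label{lem:compare}
In one medium, let $n_1,n_2,w_1,w_2$ be smooth, and let $\Sigma\subset\RR$ be a
finite set containing $0$. Suppose that
\begin{equation}\label{eq:compare}
  A_{n_1}^*\bigl(h(n_1)w_1\bigr)=A_{n_2}^*\bigl(h(n_2)w_2\bigr)
  \qquad\text{for all }h\in\calH\text{ vanishing on }\Sigma .
\end{equation}
\begin{enumerate}
\item[(i)] We have $w_1(x)=0$ whenever $\nabla n_1(x)\ne0$ and
$n_1(x)\notin(\Sigma\cup\{n_2(x)\})+2\ZZ$.
\item[(ii)] If $n_1-n_2$ vanishes somewhere but not everywhere, then $w_1$ or
$w_2$ vanishes on a ball contained in $\{n_1\ne n_2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $\sigma_0=n_1(x)$. Choose a short open interval $J\ni\sigma_0$ such
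that $J+2\ZZ$ misses $\Sigma$ and misses the values of $n_2$ near $x$. Let
$b\in C_c^\infty(J)$. Given $\lambda$, apply $\Pi_\lambda$ to \eqref{eq:compare}
with $h(\sigma)=\sum_{k\in\ZZ}b(\sigma-2k)\lambda^{2k-\sigma}$. By
\eqref{eq:proj}, $\Pi_\lambda$ annihilates the finite sum
\[
  \sum_{k\in\ZZ}\calL^k\bigl(b(n_1-2k)w_1-b(n_2-2k)w_2\bigr).
\]
This sum does not depend on $\lambda$, so it is zero. Apply $\calL^q$, with
$q\ge1$ so large that all the resulting powers are differential operators. Near
$x$ only one term survives, and we get $\calL^q(b(n_1)w_1)=0$ there. Take
$b(\sigma)=(\sigma-\sigma_0)^{2q}$ near $\sigma_0$ and evaluate at $x$. The result
is $(2q)!\,|\nabla n_1(x)|^{2q}w_1(x)=0$.

For (ii), since $M$ is connected there is a point at which $0<|n_1-n_2|<2$ and
$\nabla(n_1-n_2)\ne0$. After exchanging the indices if necessary,
$\nabla n_1\ne0$ there. Nearby there is a ball on which
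$n_1\notin\Sigma+2\ZZ$ as well, and (i) applies at each of its points.
\end{proof}

\section{Unique Continuation for Generic Order Functions}
\label{sec:generic}

To apply Theorem~\ref{thm:separation} to a product $A_n^*\rho A_nv$, we must know
the intermediate function $\rho A_nv$ on the window. This function is not
observed. We now show that generically it is determined.

\subsection{Two generic properties}

\begin{definition}\label{def:wild}
Fix a medium and smooth functions $n$ and $\rho>0$. Each of the following
properties is required for every open $O\subseteq M$ and every tame family $F$ on
$O$.
\begin{enumerate}
\item[(W1)] If $F(\cdot,n)=0$ on $O$, then $F\equiv0$.
\item[(W2)] If $w\in C^\infty(M)$ equals $\rho F(\cdot,n)$ on $O$ and $A_n^*w$ is
tame on $O$, then $w=0$ on $O$.
\end{enumerate}
\end{definition}

\begin{theorem}[Genericity]\label{thm:generic}
Fix a medium. For every $\rho$, the functions $n$ satisfying \textup{(W1)} and
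\textup{(W2)} form a residual subset of $C^\infty(M;\RR)$. For every $n$, the
weights $\rho$ satisfying \textup{(W2)} form a residual subset of
$C^\infty(M;(0,\infty))$.
\end{theorem}

\begin{proof}
Take a countable base of geodesic balls $B$, each small enough to carry a smooth
function $\phi$ with $|\nabla\phi|=1$. The distance to a nearby exterior point
will do. For each $B$ fix a ball $B'\Subset B$ and $\psi\in C_c^\infty(B)$ equal
to $1$ near $\overline{B'}$. For $R,N\in\NN$, let $\calF=\calF(B,R,N)$ be the set
of smooth functions on $B\times\{|a|<R+1\}$ that are holomorphic in $a$, real for
real $a$, and $N$-tame on $B$ for each $a$. By elliptic estimates, Cauchy's
estimates, the Arzel\`a--Ascoli theorem and Fatou's lemma, $\calF$ is compact for
locally uniform convergence of all derivatives.

\emph{Property \textup{(W1)}.} Let $\calE_1(B,R,N)$ be the set of $n$ with $|n|<R$
for which some $F\in\calF$ satisfies $F(\cdot,n)=0$ and
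$\partial_aF(\cdot,n)\ge1/N$ on $B$. Suppose (W1) fails for $n$, with a family
$F\not\equiv0$. By analyticity in $a$ there is a least $k\ge1$ with
$\partial_a^kF(\cdot,n)\not\equiv0$. Then one of $\pm\partial_a^{k-1}F$ places $n$
in some $\calE_1(B,R,N)$.

For $n\in\calE_1(B,R,N)$, implicit differentiation bounds each derivative of $n$
at the centre of $B$ by a constant independent of $n$. These bounds persist on the
closure. On a nonempty open subset of $C^\infty(M)$, derivatives of sufficiently
high order at a given point are unbounded. Hence $\calE_1(B,R,N)$ is nowhere
dense.

\emph{Property \textup{(W2)}: reduction.} Let $\calE_2=\calE_2(B,R,N)$ be the set
of pairs $(n,\rho)$ with $|n|<R$ and $\rho>0$ for which some $F\in\calF$ satisfies
\begin{equation}\label{eq:bad}
  F(\cdot,n)\ge1/N\ \text{ on }B,\qquad
  A_n^*\bigl(\psi\rho F(\cdot,n)\bigr)\ \text{ is $N$-tame on }B' .
\end{equation}
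Suppose (W2) fails, with data $O,F,w$. After a change of sign, $F(\cdot,n)$ has a
positive lower bound on some $B\Subset O$. Proposition~\ref{prop:tame}, applied
to the packet $(n,(1-\psi)w)$ and the empty packet, shows that
$A_n^*((1-\psi)w)$ is tame near $\overline{B'}$. So is $A_n^*(\psi w)$, by
subtraction. Hence $(n,\rho)$ lies in some $\calE_2(B,R,N)$.

By compactness of $\calF$ and \eqref{eq:cauchy}, $\calE_2$ is closed in the open
set $\{|n|<R,\ \rho>0\}$. It therefore suffices to show that its sections at fixed
$\rho$ and at fixed $n$ have empty interior.

\emph{Perturbing the order.} Suppose that $n$ is interior to the section at
$\rho$. Choose a nonzero $\chi\in C_c^\infty(B')$ and a constant $\mu$ with
$|n-\mu|<\frac14$ on $\supp\chi$. Put $\varphi_\tau=\chi\cos(\tau\phi)$. For some
integer $K\ge1$, the section contains a $C^{K-1}$-neighbourhood of $n$. Hence it
contains
\[
  n_\tau=n+\tau^{-K}\varphi_\tau
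\]
for all large $\tau$. Let $F_\tau\in\calF$ satisfy \eqref{eq:bad} for
$(n_\tau,\rho)$, and set
\[
  J_\tau(n',\rho')
  =\bigl\langle A_{n'}^*(\psi\rho'F_\tau(\cdot,n')),\varphi_\tau\bigr\rangle
  =\int\psi\rho'\,
   \bigl[F_\tau(y,a)\,\Lambda^a\varphi_\tau(y)\bigr]_{a=n'(y)}\,dy .
\]
For $(n',\rho')=(n_\tau,\rho)$, the function paired with $\varphi_\tau$ stays
bounded in $C^\infty(B')$, by \eqref{eq:bad}. For $(n',\rho')=(n,\rho)$ it does so
too, because $n$ is fixed and $\calF$ is compact. Nonstationary phase gives
\begin{equation}\label{eq:small}
  J_\tau(n_\tau,\rho)-J_\tau(n,\rho)=O(\tau^{-\infty}).
\end{equation}

On the other hand, this difference equals
\[
  \tau^{-K}\int_0^1\!\!\int\rho\,\varphi_\tau\;
  \partial_a\bigl[F_\tau\,\Lambda^a\varphi_\tau\bigr]
  \Big|_{a=n+t\tau^{-K}\varphi_\tau}\,dy\,dt .
\]
Lemma~\ref{lem:wkb}, applied to $\pm\phi$, gives
$\Lambda^a\varphi_\tau=\tau^a(\varphi_\tau+O(\tau^{-1}))$ locally uniformly in
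$a\in\CC$. Cauchy's estimate bounds the $a$-derivative of the remainder in the
same way. So on $\supp\chi$, for real $|a|\le R$,
\[
  \partial_a\bigl[F_\tau\,\Lambda^a\varphi_\tau\bigr]
  =\tau^a\Bigl((F_\tau\log\tau+\partial_aF_\tau)\,\varphi_\tau
    +O(\tau^{-1}\log\tau)\Bigr),
\]
and $\partial_aF_\tau=O(1)$. The values of $a$ in the integral lie within
$O(\tau^{-1})$ of $n_\tau(y)$. For large $\tau$ they therefore satisfy
$F_\tau(y,a)\ge1/(2N)$ and $|a-\mu|\le\frac14$. Since
$\int\varphi_\tau^2\to\frac12\int\chi^2>0$, the difference is at least
\[
  \tau^{-K}\log\tau\,\bigl(c\,\tau^{\mu-1/4}-c'\tau^{\mu-3/4}\bigr)
\]
with $c>0$. This contradicts \eqref{eq:small}.

\emph{Perturbing the weight.} Suppose that $\rho$ is interior to the section at
$n$. Use instead $\rho_\tau=\rho+\tau^{-K}\varphi_\tau$, and let $F_\tau$ satisfy
\eqref{eq:bad} for $(n,\rho_\tau)$. As before,
$J_\tau(n,\rho_\tau)-J_\tau(n,\rho)=O(\tau^{-\infty})$. But this difference is
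\[
  \tau^{-K}\int\varphi_\tau\,F_\tau(\cdot,n)\,\tau^n
  \bigl(\varphi_\tau+O(\tau^{-1})\bigr)
  \ge\tau^{-K}\bigl(c\,\tau^{\mu-1/4}-c'\tau^{\mu-3/4}\bigr),
\]
which is again a contradiction.
\end{proof}

\begin{definition}[Generic order functions]\label{def:generic}
Given $(M,g,\kappa,\theta)$, a smooth positive function $m$ is \emph{generic} if
it is a Morse function and both pairs $(n,\rho)=(m,\theta^{-2})$ and
$(n,\rho)=(-m,\theta^2)$ satisfy (W1) and (W2).
\end{definition}

Morse functions are open and dense. By Theorem~\ref{thm:generic}, generic order
functions are therefore residual, and in particular dense, in
$C^\infty(M;(0,\infty))$. Their level sets have measure zero. The definition
refers neither to a window nor to a competing model.

\subsection{Factorisation and antilocality}

Again let two media share a window $V$ on which $\kappa_1=\kappa_2$.

\begin{theorem}[Factorisation]\label{thm:factor}
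Let $n_j,\rho_j,v_j\in C^\infty(M_j)$ with $\rho_j>0$, and put
$w_j=\rho_jA_{n_j}v_j$. Suppose that on $V$
\[
  n_1=n_2,\qquad \rho_1=\rho_2,\qquad v_1=v_2,\qquad
  A_{n_1}^*w_1=A_{n_2}^*w_2 .
\]
If $(n_1,\rho_1)$ satisfies \textup{(W2)}, then $w_1=w_2$ on $V$. If $n_1$ also
satisfies \textup{(W1)}, then $v_1\sim v_2$.
\end{theorem}

\begin{proof}
The packets $(0,v_j)$ match on $V$. Hence
$F(\cdot,a)=\Lambda_1^av_1-\Lambda_2^av_2$ is a tame family on $V$, and
$w_1-w_2=\rho_1F(\cdot,n_1)$ there. Take a ball $O\Subset V$ and
$\psi\in C_c^\infty(V)$ equal to $1$ on $O$. Regard $w=\psi(w_1-w_2)$ as a function
on $M_1$. The packets $(n_1,w_1-w)$ and $(n_2,w_2)$ match on $O$. By
Proposition~\ref{prop:tame}, the function
\[
  A_{n_1}^*(w_1-w)-A_{n_2}^*w_2=-A_{n_1}^*w
\]
is tame on $O$. Now (W2) gives $w=0$ on $O$. As $O$ was arbitrary, $w_1=w_2$ and
$F(\cdot,n_1)=0$ on $V$. Under (W1) it follows that $F\equiv0$, and
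\eqref{eq:dirichlet} applies.
\end{proof}

\begin{lemma}[Antilocality]\label{lem:antilocal}
Let $m_1=m_2$ on $V$. Suppose that $m_1$ satisfies \textup{(W1)}, or that it
equals a constant $m_0\notin2\ZZ$ on $V$. Then the following hold for $j=1,2$.
\begin{enumerate}
\item[(i)] If $z\in\calD'(M_j)$ and $z=A_{m_j}z=0$ on a nonempty open set
$O\subseteq V$, then $z=0$.
\item[(ii)] If model $j$ is admissible, then for each $x\in M_j$ there is
$f\in C_c^\infty(V)$ with $G_j^*f(x)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on $M_j$. Write $z=\calL^ky$ with $k\ge1$ and $y\in L^2$. Then $y$ is smooth
on $O$. Let $\psi\in C_c^\infty(O)$ equal $1$ on a ball $O'$. The packet
\[
  \bigl(2k,(1-\psi)y\bigr),\quad\bigl(0,\calL^k(\psi y)\bigr)
\]
matches the empty packet on $O'$ and has $X[1]=z$. So $F(\cdot,a)=\Lambda^az$ is a
tame family on $O'$. By \eqref{eq:cauchy}, $F(\cdot,m_1)=A_{m_j}z=0$ there. Under
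either hypothesis it follows that $\Lambda^bz=0$ on $O'$ for some real
$b\notin2\ZZ$. Add $b$ to both orders in the packet and apply
Theorem~\ref{thm:separation} with $h=h_0$. This gives $\Lambda^bz=0$ on $M_j$,
and proves (i).

If (ii) failed at $x$, then $z=G_j\delta_x$ would vanish on $V$, while
$A_{m_j}z=\delta_x$ vanishes on $V\setminus\{x\}$. This contradicts (i).
\end{proof}

\section{Identifiability from a Window}
\label{sec:main}

\subsection{Splitting the SPDE by order}

\begin{proposition}\label{prop:split}
Let the SPDE fields of two admissible models have the same law on a shared window
$V$. For $f\in C_c^\infty(V)$ put $w_j=G_j^*f$. The relation
\begin{equation}\label{eq:split}
  A_{m_1}^*\bigl(h(m_1)w_1\bigr)\sim A_{m_2}^*\bigl(h(m_2)w_2\bigr)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $(m_1,\theta_1^{-2})$ satisfies \textup{(W2)}, and $h\in\calH$;
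\item[(b)] $m_1\equiv m_0$ and $\theta_1\equiv\theta_0$ on $V$, and $h\in\calH$
satisfies $h(m_0)=h(2m_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:local} the coefficients agree on $V$. Put $v_j=C_jf$.
Then $v_1=v_2$ on $V$ by \eqref{eq:data}, and on $M_j$ we have
\[
  w_j=\theta_j^{-2}A_{m_j}v_j,\qquad A_{m_j}^*w_j=f .
\]
In case (a), Theorem~\ref{thm:factor} gives $w_1=w_2$ on $V$. The packets
$(m_j,w_j)$ then match on $V$, and Theorem~\ref{thm:separation} applies.

In case (b), use the packets
\[
  (m_j,w_j),\quad\bigl(m_0,-\theta_0^{-2}\Lambda_j^{m_0}v_j\bigr),\quad
  \bigl(2m_0,\theta_0^{-2}v_j\bigr).
\]
The first two pairs cancel in $Y_j[h]$ on $V$, so the packets match. Moreover
\[
  X_j[h]=A_{m_j}^*\bigl(h(m_j)w_j\bigr)
   +\theta_0^{-2}\bigl(h(2m_0)-h(m_0)\bigr)\Lambda_j^{2m_0}v_j .
\]
In particular $X_j[1]=f$, and Theorem~\ref{thm:separation} applies again.
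\end{proof}

\subsection{The order function in a known medium}

\begin{theorem}[The local law determines the order]\label{thm:order}
Let two models have the same medium, of any dimension, and let $V\subseteq M$ be
nonempty and open. Then $m_1=m_2$ on $M$ in each of the following cases.
\begin{enumerate}
\item[(i)] The convolution fields have the same law on $V$.
\item[(ii)] The models are admissible, the SPDE fields have the same law on $V$,
and either $(m_1,\theta_1^{-2})$ satisfies \textup{(W2)}, or $m_1$ and $\theta_1$
are constant on a ball in $V$.
\end{enumerate}
The condition \textup{(W2)} in \textup{(ii)} holds for each $\theta_1$ and a
residual set of $m_1$, and for each $m_1$ and a residual set of $\theta_1$.
\end{theorem}

\begin{proof}
The last sentence is Theorem~\ref{thm:generic}. Replace $V$ by a ball, namely the
given one in the second alternative of (ii). By Proposition~\ref{prop:local} the
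coefficients agree on $V$. Fix $f\in C_c^\infty(V)$ with $0\le f\not\equiv0$.

For (i), put $w_j=\theta_j^2A_{-m_j}f$. These functions are positive on $M$ by
\eqref{eq:positive}. They agree on $V$ because the media coincide. The packets
$(-m_j,w_j)$ therefore match on $V$, and $X_j[1]=C_jf$. By \eqref{eq:data} and
Theorem~\ref{thm:separation},
\begin{equation}\label{eq:conv}
  A_{-m_1}^*\bigl(h(-m_1)w_1\bigr)=A_{-m_2}^*\bigl(h(-m_2)w_2\bigr)
  \qquad\text{for all }h\in\calH .
\end{equation}
Since neither $w_j$ has a zero, Lemma~\ref{lem:compare}(ii) forces $m_1=m_2$.

For (ii), put $w_j=G_j^*f$ and suppose that $m_1\not\equiv m_2$.
Proposition~\ref{prop:split} gives \eqref{eq:compare} with $n_j=m_j$, and with
$\Sigma=\{0\}$ or $\Sigma=\{0,m_0,2m_0\}$. By Lemma~\ref{lem:compare}(ii), some
$w_j$ vanishes on a ball $O$ disjoint from $V$. Drop the index $j$.

The packet $(m,w)$ matches the empty packet on $O$, and $A_m^*w=f=0$ on $O$.
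Theorem~\ref{thm:separation}, with $O$ as the window, gives $A_m^*(h_0(m)w)=0$.
Since $A_m^*$ is injective on $\calD'(M)$, the function $w$ is supported in the
union of the finitely many disjoint compact sets $Z_k=\{m=2k\}$, $k\ge1$. By
\eqref{eq:proj},
\[
  f=\sum_{k\ge1}\calL^k(\one_{Z_k}w).
\]
The $k$th term is supported in $Z_k$, so it equals $\psi_kf$ for a smooth cutoff
$\psi_k\ge0$. Some term is nonzero. For that $k$, \eqref{eq:positive} shows that
$\one_{Z_k}w=\calL^{-k}(\psi_kf)$ is positive on all of $M$. This contradicts
$w=0$ on $O$.
\end{proof}

\subsection{The whole model}

\begin{theorem}[The local law determines the model]\label{thm:main}
Let two models of dimension $d\ge2$ share the window $V$. Assume one of the
following.
\begin{enumerate}
\item[(i)] The order $m_1$ is generic, and the convolution fields have the same
law on $V$.
\item[(ii)] The order $m_1$ is generic, both models are admissible, and the SPDE
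fields have the same law on $V$.
\item[(iii)] Both models are admissible, and the SPDE fields have the same law on
$V$. On some ball in $V$, $\theta_1$ is constant and $m_1$ equals a constant
$m_0\notin\ZZ$. The set $\{m_1\in2\ZZ\}$ has measure zero.
\end{enumerate}
Then there is an isometry $\Phi:(M_1,g_1)\to(M_2,g_2)$, equal to the identity on
$V$, such that
\[
  \kappa_1=\kappa_2\circ\Phi,\qquad m_1=m_2\circ\Phi,\qquad
  \theta_1=\theta_2\circ\Phi .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:local} the coefficients agree on $V$. In case (iii) we
may replace $V$ by the given ball. Indeed, two local isometries from the connected
set $V$ into $M_2$ that agree on a ball agree on $V$.

\emph{The convolution field.} Let $f\in C_c^\infty(V)$. Apply
Theorem~\ref{thm:factor} with $n_j=-m_j$, $\rho_j=\theta_j^2$ and $v_j=f$; its
last hypothesis on $V$ is \eqref{eq:data}. We obtain $f\sim f$.
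Theorem~\ref{thm:bc} lets us identify the two media, and
Theorem~\ref{thm:order}(i) then gives $m_1=m_2=:m$.

For $0\le f\not\equiv0$, equation \eqref{eq:conv} now reads
\[
  A_{-m}^*\bigl(h(-m)(\theta_1^2-\theta_2^2)A_{-m}f\bigr)=0
  \qquad\text{for all }h\in\calH .
\]
Apply Lemma~\ref{lem:compare}(i) with $n_2=w_2=0$, and recall that $A_{-m}f>0$.
We get $\theta_1=\theta_2$ wherever $\nabla m\ne0$ and $m\notin2\ZZ$. These points
are dense because $m$ is a Morse function. This proves case (i).

\emph{The SPDE field: the medium.} In cases (ii) and (iii),
Lemma~\ref{lem:antilocal} applies, and \eqref{eq:split} holds with $h=h_0$.
Moreover $h_0(m_1)=1$ almost everywhere. With $Z=\{m_2\in2\ZZ\}$, the relation
\eqref{eq:split} becomes
\begin{equation}\label{eq:defect}
  f\sim f-Pf\quad\text{for all }f\in C_c^\infty(V),\qquad
  Pf:=A_{m_2}^*(\one_ZG_2^*f).
\end{equation}
We claim that $Z$ has measure zero. Applying $\calL^k$ to \eqref{eq:defect} gives
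$\calL^kf\sim\calL^kf-\calL_2^kPf$. Applying \eqref{eq:defect} to $\calL^kf$ gives
$\calL^kf\sim\calL^kf-P\calL^kf$. Subtracting, we find
\[
  \calL_2^kPf=P\calL^kf\qquad\text{for all }k\ge0 .
\]
The right side lies in a space $H^{-r}(M_2)$ that does not depend on $k$. Hence
$Pf$ is smooth, and so is $\one_ZG_2^*f=G_2^*Pf$. By
Lemma~\ref{lem:antilocal}(ii), near any point of $M_2$ we may divide by some
$G_2^*f$. Thus $\one_Z$ agrees almost everywhere with a smooth function. That
function takes only the values $0$ and $1$, so it is constant. It vanishes on $V$,
where $m_2=m_1$. This proves the claim.

Consequently $P=0$, and $f\sim f$ for all $f\in C_c^\infty(V)$.
Theorem~\ref{thm:bc} lets us identify the two media.

\emph{The SPDE field: order and amplitude.} Theorem~\ref{thm:order}(ii) gives
$m_1=m_2=:m$, so $G_1=G_2=:G$. For $f\in C_c^\infty(V)$ put $z=(C_1-C_2)f$. Then
$z$ and $A_mz=(\theta_1^2-\theta_2^2)G^*f$ both vanish on $V$. By
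Lemma~\ref{lem:antilocal}(i), $z=0$. Hence $(\theta_1^2-\theta_2^2)G^*f=0$ on $M$
for every such $f$, and Lemma~\ref{lem:antilocal}(ii) gives $\theta_1=\theta_2$.
\end{proof}

\section{The Limits of Identifiability}
\label{sec:limits}

\subsection{The explicit field and the free field}

\begin{proposition}[The explicit field]\label{prop:explicit}
In a fixed medium, the law of the explicit field on $V$ depends on $m$ only
through $m|_V$. Conversely, let two explicit fields in dimension $d\ge2$ have the
same law on a shared window $V$, and let $m_1$ be generic. Then $m_1=m_2$ on $V$,
and the conclusion of Theorem~\ref{thm:bc} holds.
\end{proposition}

\begin{proof}
For $f\in C_c^\infty(V)$, \eqref{eq:proj} shows that $A_{-m}^*f$ depends on $m$
only through $m|_V$. This proves the first statement.

For the second, the coefficients agree on $V$ by Proposition~\ref{prop:local}, so
the packets $(-m_j,f)$ match on $V$. Their tame family $F$ satisfies
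$F(\cdot,-m_1)=C_1f-C_2f=0$ on $V$. By (W1) and \eqref{eq:dirichlet},
$A_{-m_1}^*f\sim A_{-m_2}^*f$. By \eqref{eq:proj} this says that
$\Pi^1_\lambda(\lambda^{-m_1}f)=\Pi^2_\lambda(\lambda^{-m_1}f)$ on $V$. For each
$\lambda$ we may replace $f$ by $\lambda^{m_1}f$. Hence $f\sim f$.
\end{proof}

\begin{remark}[A hypothesis on the order is necessary]\label{rem:gff}
Let $d=2$ and $m\equiv\theta\equiv1$. All three fields are then the massive free
field, with $C=\calL^{-1}$. Take a smooth $\omega\ge0$ that vanishes on $V$ but
not identically, and replace $(g,\kappa^2)$ by $(e^\omega g,e^{-\omega}\kappa^2)$.
Then $\calL$ becomes $e^{-\omega}\calL$, so $\calL^{-1}f$ is unchanged for
$f\in C_c^\infty(V)$. The two surfaces have different areas and are not isometric.
Thus Theorem~\ref{thm:main} fails for unrestricted $m_1$, and the condition
$m_0\notin\ZZ$ cannot simply be dropped from case (iii).
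\end{remark}

\subsection{A single realisation}

An infinite sequence of independent copies of $u|_V$ determines the law on $V$
almost surely. One copy does not.

\begin{proposition}[Equivalence of local laws]\label{prop:equiv}
Let two admissible models share a window $V$ on which $\kappa$, $m$ and $\theta$
agree. For every open $V'\Subset V$, the laws of their SPDE fields on $V'$ are
mutually absolutely continuous.
\end{proposition}

\begin{proof}
The operators $C_j^{-1}=A_{m_j}^*\theta_j^{-2}A_{m_j}$ have the same full symbol
on $V$. By Lemma~\ref{lem:parametrix}(iii), $C_1-C_2$ has a smooth kernel on
$V\times V$. This is the mechanism of \cite[Theorem~4.6]{escobar}.

For $f\in C_c^\infty(V')$ put
$\|f\|_j=\langle C_jf,f\rangle^{1/2}=\|\theta_jG_j^*f\|_{L^2}$. The Sobolev norms
of the two manifolds are equivalent on such $f$. Since $f=A_{m_j}^*G_j^*f$, there
is $r$ with $\|f\|_{H^{-r}}\le c\|f\|_j$ for $j=1,2$. Smoothness of the kernel
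gives
\[
  |\langle(C_1-C_2)f,f'\rangle|\le c\,\|f\|_{H^{-r-d}}\|f'\|_{H^{-r-d}} .
\]
Hence the two norms $\|\cdot\|_j$ are equivalent. The embedding
$H^{-r}\to H^{-r-d}$ is Hilbert--Schmidt, so $C_1-C_2$ defines a Hilbert--Schmidt
form for $\|\cdot\|_1$. These are the conditions of the Feldman--H\'ajek theorem
for equivalence of centred Gaussian laws \cite{bogachev}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the variable-order Mat\'ern SPDE, changing the model away from the closure of
a window leaves every almost sure property of the field on the window intact. In
dimension at least two and for a generic order function, the same change always
alters the law on the window, unless it is an isometry. In these models the
smoothness in one region cannot be chosen without affecting the distribution in
every other region. The explicit field of \cite{escobar} does allow such a choice,
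so the constructions differ in a way that their regularity does not reveal.

Two questions remain. We have not proved that the order of the SPDE in a known
medium is identifiable for every pair $(m,\theta)$. For instance, on a flat torus
with constant $\kappa$ and $\theta$, our argument does not cover an order that is
real-analytic and nonconstant on the window. Our results are also qualitative. We
do not know how many replicates are needed to estimate the order outside the
window to a given accuracy.

\appendix

\section{The Variable-Order Calculus on Closed Manifolds}
\label{app}

We use Seeley's theorem \cite{seeley}, in the form given in
\cite[Section~11]{shubin}. The operators $\Lambda^a$ form a holomorphic family of
classical pseudo-differential operators of order $a$, with principal symbol
$|\xi|_g^a$. The symbol estimates are locally uniform in $a$, and the homogeneous
terms at a point depend only on the germ of $(g,\kappa)$ there.

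\subsection{Parametrix and admissibility}

\begin{lemma}\label{lem:parametrix}
Let $n\in C^\infty(M;\RR)$.
\begin{enumerate}
\item[(i)] The operator $A_n$ is pseudo-differential and has a
pseudo-differential parametrix. If it is bijective on $C^\infty(M)$, its inverse
$G$ is pseudo-differential. Then $G$ and $G^*$ invert $A_n$ and $A_n^*$ on both
$C^\infty(M)$ and $\calD'(M)$.
\item[(ii)] If $\max n-\min n<2$, then $A_n$ is bijective on $C^\infty(M)$.
\item[(iii)] Let $Q_j$ and $C_j$ be mutually inverse pseudo-differential operators
on manifolds that share a window $V$. If $C_1-C_2$ has a smooth kernel on
$V\times V$, then so does $Q_1-Q_2$, and conversely.
\end{enumerate}
\end{lemma}

\begin{proof}
In a chart, the symbol $s$ of $A_n$ is that of $\Lambda^a$ evaluated at $a=n(x)$.
Each derivative in $a$ costs a factor $\log|\xi|$. So, for any fixed
$\delta\in(0,1)$ and large $|\xi|$,
\[
  |\partial_\xi^\alpha\partial_x^\beta s|
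  \le c_{\alpha\beta}|\xi|^{n(x)-|\alpha|+\delta|\beta|},\qquad
  |s|\ge c|\xi|^{n(x)} .
\]
Thus $s$ is hypoelliptic, and $A_n$ has a parametrix $P$, of variable order
$-n(x)$ \cite[Section~5]{shubin}. If $A_n$ is bijective, $G$ is continuous by the
open mapping theorem. Writing $A_nP=I+S$ with $S$ smoothing, we get $G=P-GS$, and
$GS$ is smoothing. Transposition and density complete the proof of (i).

For (ii), the parametrix shows that $A_n$ and $A_n^*$ are Fredholm on
$C^\infty(M)$, with opposite indices. Since $|\xi|_g^{n(x)}$ is even in $\xi$, the
operator $A_n^*-A_n$ has order $n(x)-1+\delta$. Hence $PA_n^*-I$ has negative
order, and the two indices are also equal. They are therefore zero, and it
suffices to prove injectivity.

Since $A_{n+b}=A_n\Lambda^b$ for constant $b$, we may assume that $0<n<2$. We use
the positive maximum principle, as for the stable-like generators of \cite{bass}.
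If $v$ attains a positive global maximum at $x$ and $a=n(x)$, then
\[
  A_nv(x)=\frac1{|\Gamma(-a/2)|}\int_0^\infty
  \bigl(v(x)-e^{-t\calL}v(x)\bigr)\,t^{-1-a/2}\,dt>0,
\]
because $e^{-t\calL}$ preserves positivity and $e^{-t\calL}1<1$. Applying this to
$\pm v$ shows that $A_nv=0$ implies $v=0$.

For (iii), take $\psi,\psi'\in C_c^\infty(V)$ with $\psi'=1$ near $\supp\psi$. By
pseudo-locality and the hypothesis, modulo smoothing operators,
\[
  \psi Q_1\psi\equiv\psi Q_2\psi'C_2\psi'Q_1\psi
  \equiv\psi Q_2\psi'C_1\psi'Q_1\psi\equiv\psi Q_2\psi .
\]
The converse follows by exchanging the roles of $Q_j$ and $C_j$.
\end{proof}

\subsection{Oscillatory test functions}

\begin{lemma}\label{lem:wkb}
Let $B$ be a ball, let $\phi\in C^\infty(B)$ satisfy $|\nabla\phi|=1$, and put
$e_\tau=\chi e^{i\tau\phi}$ with $\chi\in C_c^\infty(B)$. As $\tau\to\infty$,
\[
  \Lambda^ae_\tau=\tau^a\bigl(e_\tau+O(\tau^{-1})\bigr)\ \text{ on }B,\qquad
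  \Lambda^ae_\tau=O(\tau^{-\infty})\ \text{ on }M\setminus B .
\]
If two media share a window $V\Supset B$, then on $B$
\[
  \Lambda_1^ae_\tau-\Lambda_2^ae_\tau
  =\tau^{a-2}\Bigl(\tfrac a2(\kappa_1^2-\kappa_2^2)\,e_\tau+O(\tau^{-1})\Bigr).
\]
The bounds hold in the supremum norm, uniformly for $a$ in compact subsets of
$\CC$ and $\chi$ in bounded subsets of $C_c^\infty(B;\CC)$.
\end{lemma}

\begin{proof}
A classical operator of order $a$ with principal symbol $s_0$ sends $e_\tau$ to
$s_0(x,\tau\,d\phi)e_\tau+O(\tau^{\Re a-1})$, with bounds controlled by symbol and
amplitude seminorms \cite[Section~18]{shubin}. Away from $\supp\chi$ its kernel is
smooth, and nonstationary phase applies. This gives the first display.

On $V$ we have $\calL_1-\calL_2=\kappa_1^2-\kappa_2^2$. The symbols of the
resolvents $(\calL_j-z)^{-1}$ therefore first differ by the term
$-(\kappa_1^2-\kappa_2^2)(|\xi|_g^2-z)^{-2}$. By Seeley's construction,
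$\Lambda_1^a-\Lambda_2^a$ is classical of order $a-2$ on $V$, with principal
symbol $\frac a2(\kappa_1^2-\kappa_2^2)|\xi|_g^{a-2}$. This gives the second
display.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\label{app:local}

\begin{proof}
For the SPDE, convolution and explicit fields respectively, let
$(n_j,\rho_j,T_j)$ be
\[
  (m_j,\theta_j^{-2},A_{m_j}),\qquad(-m_j,\theta_j^2,A_{-m_j}),\qquad
  (-m_j,1,A_{-m_j}^*).
\]
Take a small ball $B\Subset V$ and constants $\mu_j$ with
$|n_j-\mu_j|<\frac1{10}$ on $B$. Let $e_\tau$ be as in Lemma~\ref{lem:wkb}, with
$\chi$ real and nonzero, and put $I_j=\int_{M_j}\rho_j|T_je_\tau|^2$. Then
\begin{equation}\label{eq:energy}
  I_1-I_2=O(\tau^{-\infty}).
\end{equation}
For the last two fields this holds because
$I_j=\langle C_je_\tau,\bar e_\tau\rangle$. For the SPDE field,
$I_j=\langle C_j^{-1}e_\tau,\bar e_\tau\rangle$, and we use
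Lemma~\ref{lem:parametrix}(iii).

By Lemma~\ref{lem:wkb}, $T_je_\tau=O(\tau^{-\infty})$ outside $B$, and
$T_je_\tau=\tau^{n_j}e_\tau+O(\tau^{\mu_j-4/5})$ on $B$. For $T_j=A_{n_j}$ this
follows by setting $a=n_j(x)$. For $T_j=A_{n_j}^*$ it follows from
\eqref{eq:cauchy} on the circle $|\zeta-\mu_j|=\frac15$, which surrounds the
values of $n_j$ on $\supp\chi$. Hence
\[
  I_j=\int\rho_j\tau^{2n_j}\chi^2+O(\tau^{2\mu_j-7/10}),
\]
and the integral is at least $c\tau^{2\mu_j-1/5}$. By \eqref{eq:energy}, the ratio
of the two integrals tends to $1$. This is impossible if $n_1-n_2$ has a strict
sign on $\supp\chi$, so $n_1=n_2=:n$ on $V$. It is then impossible if
$\rho_1-\rho_2$ has a strict sign on $\supp\chi$, so $\rho_1=\rho_2=:\rho$ on $V$.

Take $\mu_1=\mu_2=\mu$. In the same way, the second display of
Lemma~\ref{lem:wkb} gives
\[
  T_1e_\tau-T_2e_\tau
  =\tfrac n2(\kappa_1^2-\kappa_2^2)\tau^{n-2}e_\tau+O(\tau^{\mu-14/5})
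  \quad\text{on }B .
\]
Therefore
\[
  I_1-I_2=\int\rho\,n\,(\kappa_1^2-\kappa_2^2)\,\tau^{2n-2}\chi^2
  +O(\tau^{2\mu-27/10}).
\]
The function $n$ has a strict sign. If $\kappa_1-\kappa_2$ had a strict sign on
$\supp\chi$, the integral would be at least $c\tau^{2\mu-11/5}$ in absolute value,
contradicting \eqref{eq:energy}. Thus $\kappa_1=\kappa_2$ on $V$.
\end{proof}

\end{document}
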